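\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Eb}{\EE_{\tilde{\bx}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Gsh}{\Gamma_{\mathrm{shift}}}
\newcommand{\Gsc}{\Gamma_{\mathrm{scale}}}

\title{A Short Proof of Error Reduction for Convexity Bias Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma and Ying gave conditions under which two bootstrap corrections, a shift and a scaling, reduce the expected squared error of the plug-in estimate of a function of a mean. We treat both corrections by one short computation. The function is replaced by a fixed cubic polynomial, whose bootstrap expectation is explicit, and an algebraic identity turns the scaling into a shift. The only lemma needed is an elementary moment bound for averages. The shifting theorem is obtained in full, under a weaker smoothness assumption. In the scaling theorem one term of the printed condition must be corrected: we prove the theorem with the sharp condition, and show by a quadratic example in dimension two that the printed one is not sufficient.
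\end{abstract}

\section{Introduction}
This paper concerns the estimation of $F(\bx^*)$, where $F$ is a known function and $\bx^*$ is the mean of a distribution $\mu$ from which we have independent samples $\bx_1,\dots,\bx_n$. The naive estimate is the value of $F$ at the sample mean $\bar\bx$. For convex $F$ it errs upward on average, since $\EE F(\bar\bx)\geq F(\bx^*)$. The bias can be estimated and removed, but doing so also changes the variance. Both effects contribute to the expected squared error at order $n^{-2}$, so whether the correction helps depends on a comparison of constants.

Bias correction by the bootstrap~\cite{efron} has a large literature; see~\cite{hall} for the classical theory. Iterated corrections are analyzed in~\cite{jiaohan} for the binomial model, and in~\cite{schafer} through the exact action of resampling on moment polynomials. The Monte Carlo variance caused by finitely many resamples is computed in~\cite[Theorem~1]{changhall}. Hahn, Hughes, Kuersteiner and Newey~\cite[Section~2]{hhkn} show that the bootstrap bias estimate is asymptotically linear, and that such an estimate affects the higher-order variance through a single covariance. Their results concern truncated stochastic expansions, with remainders controlled in probability. The actual squared error, with finitely many resamples, is the subject of Ma and Ying~\cite{maying}, who study an additive correction $\hat c$ and a multiplicative correction $\hat s$.

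Our purpose is to give a simpler proof of their main theorem. We state it informally here, and precisely as Theorems~\ref{thm:shift} and~\ref{thm:scale}.

\begin{theorem}[Informal main theorem]
Let the number of resamples be at least proportional to $n$. Under regularity assumptions, and an explicit inequality for each method, all large $n$ satisfy
\[
\EE\big(F(\bar\bx)+\hat c-F(\bx^*)\big)^2<\EE\big(F(\bar\bx)-F(\bx^*)\big)^2
\]
and
\[
\EE\big(\hat sF(\bar\bx)-F(\bx^*)\big)^2<\EE\big(F(\bar\bx)-F(\bx^*)\big)^2 .
\]
\end{theorem}

The proof in~\cite{maying}, the only one we know of, expands $F$ at the random point $\bar\bx$, expands the resulting derivatives again at $\bx^*$, and evaluates double and triple sums over the sample. For the scaling method it starts afresh and estimates seven terms. We avoid these steps by three observations. First, $F$ may be replaced at the outset by its cubic Taylor polynomial at $\bx^*$, so no derivative is ever taken at a random point. Second, the conditional mean of the correction is then a sample average up to a negligible error, so one covariance replaces the multiple sums. Third, an exact identity shows that scaling is, again up to a negligible error, a shift of the same type. The first observation is the classical delta method for moments, applied to $\bar\bx$ and its resampled copy together. The second is an $L^2$ form of the principle in~\cite{hhkn}. From~\cite{maying} we keep the conditioning step that isolates the Monte Carlo error.

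Finally, the computation gives the exact $n^{-2}$ term for each method. For shifting it confirms the condition of~\cite{maying}. For scaling it confirms that condition in dimension one, but shows that one term must be changed in higher dimensions. Without the change the statement is false (Section~\ref{sec:quad}).

\section{Problem settings and methods}
\subsection{Problem settings}
Let $\Omega\subseteq\RR^d$ be a convex Borel set, $F:\Omega\to\RR$ a measurable function, and $\mu$ a distribution on $\Omega$ with mean $\bx^*\in\Omega$. Convexity of $F$ will not be needed. The observations $\bx_1,\dots,\bx_n$ are i.i.d.\ with law $\mu$. A resampled mean $\tilde\bx$ is the average of $n$ uniform draws, with replacement, from the observations. Both methods of~\cite{maying} use $K$ such means $\tilde\bx_1,\dots,\tilde\bx_K$, independent given the observations. We compare an estimate $\hat F$ with the naive one through
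\[
\Delta(\hat F)=\EE\big(\hat F-F(\bx^*)\big)^2-\EE\big(F(\bar\bx)-F(\bx^*)\big)^2,
\]
where $\EE$ averages over the observations and the resampling.

\subsection{The shifting and scaling methods}
The two estimates are $F(\bar\bx)+\hat c$ and, for positive $F$, $\hat sF(\bar\bx)$, where
\[
\hat c=F(\bar\bx)-\frac1K\sum_{k=1}^KF(\tilde\bx_k),
\qquad
\hat s=\frac{F(\bar\bx)\sum_{k=1}^KF(\tilde\bx_k)}{\sum_{k=1}^KF(\tilde\bx_k)^2}.
\]

\section{Theoretical results}
Throughout, $C_K>0$ is fixed and $K\geq C_Kn$. Implied constants may depend on $F$, $\mu$ and $C_K$, but not on $n$ or $K$. Repeated tensor indices are summed.

\paragraph{The shifting method.}
We need one assumption on $\mu$ and one on $F$.

\begin{assumption}\label{as:mu}
$\EE_\mu\|\bx\|^8<\infty$.
\end{assumption}

\begin{assumption}\label{as:F}
There are a constant $C$ and a polynomial
\[
P(y)=F(\bx^*)+g^Ty+\tfrac12y^THy+\tfrac16T_{abc}y^ay^by^c,
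\]
with $H$ and $T$ symmetric, such that $|F(\bx)-P(\bx-\bx^*)|\leq C\|\bx-\bx^*\|^4$ for all $\bx\in\Omega$.
\end{assumption}

If the fourth derivatives of $F$ are bounded, Taylor's theorem gives Assumption~\ref{as:F} with $g=\nabla F(\bx^*)$, $H=\nabla^2F(\bx^*)$ and $T=\nabla^3F(\bx^*)$.

\begin{remark}
In~\cite{maying} the fourth derivatives are called ``finite''. This means bounded, as the uniform Taylor remainders in Lemma~1 of that paper show. Pointwise finiteness would not suffice. For $F(x)=e^{x^2}$ and a centered Laplace law, the naive squared error has infinite expectation. So do the corrected ones, since with positive probability, independently of the data, every resample is a permutation of the sample.
\end{remark}

\begin{theorem}\label{thm:shift}
Let Assumptions~\ref{as:mu} and~\ref{as:F} hold. Write $M_j=\EE_\mu(\bx-\bx^*)^{\otimes j}$ and
\[
\sigma_1=g^TM_2g,\quad \sigma_2=\tr(M_2H),\quad
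\sigma_3=g_aH_{bc}(M_3)^{abc},\quad \sigma_4=g_a(M_2)^{ab}T_{bcd}(M_2)^{cd}.
\]
Then
\[
\Delta\big(F(\bar\bx)+\hat c\big)=\frac{\sigma_1}{nK}-\frac{\Gsh}{n^2}+O(n^{-5/2}),
\qquad \Gsh=\frac{\sigma_2^2}{4}+\sigma_3+\sigma_4 .
\]
In particular, if $\Gsh>\sigma_1/C_K$, shifting strictly reduces the expected squared error for all large $n$.
\end{theorem}

The last sentence is Theorem~2 of~\cite{maying}. The proof is in Section~\ref{sec:pf}.

\paragraph{The scaling method.}
We add the same two assumptions as~\cite{maying}.

\begin{assumption}\label{as:all}
$\EE_\mu\|\bx\|^p<\infty$ for every $p\geq1$.
\end{assumption}

\begin{assumption}\label{as:pos}
$F\geq B$ on $\Omega$ for some constant $B>0$.
\end{assumption}

\begin{theorem}\label{thm:scale}
Let Assumptions~\ref{as:F}, \ref{as:all} and~\ref{as:pos} hold. Write $F_*=F(\bx^*)$ and
\[
\sigma_3'=g_ag_bg_c(M_3)^{abc},\qquad \sigma_5=g^TM_2HM_2g .
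\]
Then
\[
\Delta\big(\hat sF(\bar\bx)\big)=\frac{\sigma_1}{nK}-\frac{\Gsc}{n^2}+O(n^{-5/2}),
\qquad
\Gsc=\Gsh+\frac{2\sigma_3'}{F_*}+\frac{4\sigma_5}{F_*}-\frac{3\sigma_1^2}{F_*^2}.
\]
In particular, if $\Gsc>\sigma_1/C_K$, scaling strictly reduces the expected squared error for all large $n$.
\end{theorem}

The last sentence is Theorem~3 of~\cite{maying}, except that $\sigma_1\sigma_2$ is printed there in place of $\sigma_5$. The two quantities agree when $d=1$. The proof is in Section~\ref{sec:pf2}.

Both conditions are sharp. If either inequality is strictly reversed, the expansion shows that the corresponding method with $K=\lceil C_Kn\rceil$ increases the error for all large $n$. Thus, apart from the boundary case $\Gsc=\sigma_1/C_K$, Theorem~\ref{thm:scale} covers every case in which the conclusion of the printed theorem is true.

\subsection{Proof sketch}
Put $u=F(\tilde\bx)-F(\bar\bx)$. Shifting subtracts from $F(\bar\bx)$ the average of $K$ copies of $V=u$. Scaling does the same with $V=u+u^2/F(\bar\bx)$, up to an error of order $n^{-2}$. Errors of this order are harmless, since they move the squared error by $O(n^{-5/2})$. To the same accuracy, either $V$ is a cubic polynomial in $\bar\bx-\bx^*$ and $\tilde\bx-\bar\bx$. Its conditional mean is therefore essentially $(b+\bar\psi)/n$, with $b$ a constant and $\bar\psi$ a centered sample average. The constant changes the squared bias by $-b(\sigma_2-b)/n^2$. The average changes the variance through its covariance with $g^T\bar\bx$. Using only $K$ resamples adds $\sigma_1/(nK)$.

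\section{Examples}
\subsection{A quadratic function}\label{sec:quad}
Let $F(\bx)=\|\bx\|^2+\frac14$ on $\RR^2$, $\bx^*=(1,0)^T$ and $\mu=N(\bx^*,I)$. This $F$ is convex, and all the assumptions of~\cite{maying} hold. We have
\[
F_*=\tfrac54,\qquad \sigma_1=\sigma_2=4,\qquad \sigma_5=8,\qquad \sigma_3=\sigma_3'=\sigma_4=0 .
\]
With $C_K=1$, the printed condition~\cite[(14)]{maying} reads $4+\frac{256}{5}-\frac{768}{25}-4=\frac{512}{25}>0$, so it is satisfied. However,
\[
\Gsc=4+\frac{128}{5}-\frac{768}{25}=-\frac{28}{25}.
\]
By Theorem~\ref{thm:scale}, scaling \emph{increases} the expected squared error for all large $n$ and all $K\geq n$. The discrepancy arises in~\cite[Section~7.2.7]{maying}, where a tensor containing $g_aH_{bc}$ is contracted as if it were symmetric. This turns $g^TM_2HM_2g$ into $(g^TM_2g)\tr(M_2H)$.

\subsection{Entropy}
Let $F(\bx)=-\sum_jx^j\ln x^j$ on the probability simplex, with $d\geq2$, and let an observation equal the basis vector $e_j$ with probability $p_j>0$. The derivatives of $F$ are unbounded. Still, $F$ is bounded on the simplex and smooth near $\bx^*=p$, so Assumption~\ref{as:F} holds. Here $\sigma_2=1-d$ and $\sigma_4=-\sigma_3=\sum_j(1-p_j)\,g^T(e_j-p)$. Hence shifting helps for large $n$ whenever $C_K>4\sigma_1/(d-1)^2$, where $\sigma_1$ is the variance of $\ln p_J$ for $J\sim p$.

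\section{Summary}
One formula, \eqref{eq:risk} below, gives the effect of both corrections on the expected squared error. It yields the shifting theorem of Ma and Ying as stated, and their scaling theorem with one necessary correction. The function enters only through a cubic approximation at $\bx^*$, so it need not be differentiable elsewhere.

\section{Proof of Theorem~\ref{thm:shift}}\label{sec:pf}
\subsection{Notations}
Translate coordinates so that $\bx^*=0$, and put
\[
z=\bar\bx,\qquad w=\tilde\bx-\bar\bx,\qquad D=F(\bar\bx)-F(\bx^*),\qquad u=F(\tilde\bx)-F(\bar\bx),\qquad \phi(y)=g^Ty .
\]
Let $\xi,\eta$ be independent with law $\mu$. We write $\Eb$ for expectation given the observations. If $V$ is a function of $(\bar\bx,\tilde\bx)$, then $\av V$ is the average of its values at $(\bar\bx,\tilde\bx_k)$, $k=1,\dots,K$. The notation $X=O_{L^p}(a)$ means $(\EE\|X\|^p)^{1/p}=O(a)$. By Jensen's inequality, both $\Eb$ and $\av{\cdot}$ preserve such bounds.

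\subsection{Main proof}
By the moment bound for averages (Lemma~\ref{lm} below), $z$ and $w$ are $O_{L^8}(n^{-1/2})$. So a monomial of degree $j\leq4$ in $(z,w)$ is $O_{L^2}(n^{-j/2})$, and Assumption~\ref{as:F} gives
\begin{equation}\label{eq:cubic}
F(\bar\bx)=P(z)+O_{L^2}(n^{-2}),\qquad F(\tilde\bx)=P(z+w)+O_{L^2}(n^{-2}).
\end{equation}
As $\EE z=0$ and $\EE zz^T=M_2/n$, the first relation implies
\begin{equation}\label{eq:D}
D=\phi(z)+O_{L^2}(n^{-1}),\qquad \EE D=\frac{\sigma_2}{2n}+O(n^{-3/2}).
\end{equation}
Sorting $P(z+w)-P(z)$ by degree in $w$, we see that $V=u$ has the form
\begin{equation}\label{eq:V}
V=\phi(w)+\ell(z)^Tw+q(w)+r(z,w)+\kappa(w)+O_{L^2}(n^{-2}).
\end{equation}
Here $\ell$ is a vector of polynomials of degree at most two with $\ell(0)=0$, $q$ is a quadratic form, $r$ is linear in $z$ and a quadratic form in $w$, and $\kappa$ is a cubic form. None of them depends on $n$.

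We show that every function $V$ of $(\bar\bx,\tilde\bx)$ of the form~\eqref{eq:V} satisfies
\begin{equation}\label{eq:risk}
\Delta\big(F(\bar\bx)-\av V\big)=\frac{\sigma_1}{nK}-\frac{b(\sigma_2-b)+2\gamma}{n^2}+O(n^{-5/2}),
\end{equation}
where
\[
b=\EE q(\xi),\qquad \gamma=\EE\big[\phi(\xi)\big(q(\xi)+r(\xi,\eta)\big)\big].
\]

\subsubsection{Estimate of $\Eb V$}
Given the observations, $w$ is the average of $n$ independent centered vectors, each drawn uniformly from the $\bx_i-z$. Cross terms vanish in its second and third moments, so
\begin{equation}\label{eq:w}
\Eb w=0,\qquad
n\,\Eb ww^T=S:=\frac1n\sum_{i=1}^n\bx_i\bx_i^T-zz^T,\qquad
\Eb\kappa(w)=\frac1{n^3}\sum_{i=1}^n\kappa(\bx_i-z).
\end{equation}
The last quantity is $O_{L^2}(n^{-2})$, so only $q$ and $r$ matter in $\Eb V$. With the linear function $\rho(y)=\EE r(y,\eta)$, the middle identity gives
\[
n\,\Eb q(w)=\frac1n\sum_{i=1}^nq(\bx_i)+O_{L^2}(n^{-1}),\qquad
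n\,\Eb r(z,w)=\rho(z)+O_{L^2}(n^{-1}).
\]
Indeed, the first error is $-q(z)$. The second is bilinear in $z$ and $S-M_2$, and both are $O_{L^4}(n^{-1/2})$, the latter by Lemma~\ref{lm} applied to $\bx_i\bx_i^T-M_2$. Since $\rho(z)$ is the average of the $\rho(\bx_i)$, we obtain
\begin{equation}\label{eq:m}
m:=\Eb V=\frac{b+\bar\psi}{n}+O_{L^2}(n^{-2}),\qquad
\bar\psi=\frac1n\sum_{i=1}^n\big(q(\bx_i)-b+\rho(\bx_i)\big).
\end{equation}
Both $\bar\psi$ and $\phi(z)$ are averages of centered, square integrable functions of the independent $\bx_i$. Hence they are $O_{L^2}(n^{-1/2})$, and $\EE[\phi(z)\bar\psi]=\gamma/n$.

\subsubsection{Estimate of the squared error}
Given the observations, $D$ is constant, while $\av V$ has mean $m$ and variance $\Eb(V-m)^2/K$. Therefore
\[
\Delta\big(F(\bar\bx)-\av V\big)=\EE m^2-2\,\EE[Dm]+\frac1K\,\EE(V-m)^2 .
\]
By~\eqref{eq:D}, \eqref{eq:m} and the Cauchy--Schwarz inequality,
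\begin{align*}
\EE m^2&=\frac{b^2}{n^2}+O(n^{-5/2}),\\
\EE[Dm]&=\frac{b\,\EE D+\EE[\phi(z)\bar\psi]}{n}+O(n^{-5/2})=\frac{b\sigma_2/2+\gamma}{n^2}+O(n^{-5/2}).
\end{align*}
Also $V-m=\phi(w)+O_{L^2}(n^{-1})$ by~\eqref{eq:V} and~\eqref{eq:m}, and $\EE\phi(w)^2=(n-1)\sigma_1/n^2$ by~\eqref{eq:w}. So $\EE(V-m)^2=\sigma_1/n+O(n^{-3/2})$. Since $K\geq C_Kn$, this proves~\eqref{eq:risk}.

\subsubsection{Putting together}
We have $\hat c=-\av u$, and for $V=u$ the forms in~\eqref{eq:V} are
\[
q(w)=\tfrac12w^THw,\qquad r(z,w)=\tfrac12T_{abc}z^aw^bw^c .
\]
Thus $b=\sigma_2/2$ and $2\gamma=\sigma_3+\sigma_4$, and~\eqref{eq:risk} is the expansion in Theorem~\ref{thm:shift}. The strict inequality follows from $\sigma_1/(nK)\leq\sigma_1/(C_Kn^2)$. \qed

\subsection{A lemma}
The bound used above is a classical case of the Marcinkiewicz--Zygmund inequality. We include the usual counting proof, which also appears in~\cite{maying}.

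\begin{lemma}\label{lm}
Let $p\geq2$ be even, and let $Y_1,\dots,Y_N$ be i.i.d.\ centered random vectors with finite $p$-th moment. Then
\[
\EE\Big\|\frac1N\sum_{i=1}^NY_i\Big\|^p\leq CN^{-p/2}\,\EE\|Y_1\|^p,
\]
where $C$ depends only on $p$ and the dimension. In particular, if $\mu$ has finite $p$-th moment, then $z$ and $w$ are $O_{L^p}(n^{-1/2})$, and $\av w=O_{L^p}((nK)^{-1/2})$.
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. In the expansion of $\EE(\sum_iY_i)^p$, a term vanishes if some index occurs exactly once. Each remaining term has at most $p/2$ distinct indices, so there are at most $(p/2)^pN^{p/2}$ of them. Each is at most $\EE|Y_1|^p$ by H\"older's inequality. This proves the inequality, and with it the bound on $z$. Given the observations, $w$ and $\av w$ are averages of $n$ and $nK$ independent draws from the $\bx_i-z$. Apply the inequality conditionally, and then use $\EE\|\bx_i-z\|^p\leq2^p\,\EE\|\xi\|^p$.
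\end{proof}

\section{Proof of Theorem~\ref{thm:scale}}\label{sec:pf2}
\subsection{Additional notations}
Write $X=\cO(a)$ if $X=O_{L^p}(a)$ for every finite $p$. By the Cauchy--Schwarz inequality, $\cO(a)\,\cO(a')=\cO(aa')$. Under Assumption~\ref{as:all}, Lemma~\ref{lm} gives $z,w=\cO(n^{-1/2})$ and $\av w=\cO(n^{-1})$. In particular, the remainders in~\eqref{eq:cubic} are $\cO(n^{-2})$. Put
\[
f=F(\bar\bx),\qquad Q=\av{F(\tilde\bx)^2},\qquad V=u+\frac{u^2}{f}.
\]
Note that $f=\cO(1)$, and that $f\geq B$ and $Q\geq B^2$ by Assumption~\ref{as:pos}.

\subsection{Main proof}
\subsubsection{Reduction to a shift}
Since $fV=F(\tilde\bx)^2-fF(\tilde\bx)$, we have $\hat s=1-f\av V/Q$. This gives the exact identity
\begin{equation}\label{eq:id}
\hat sf=f-\av V+\av V\,\frac{Q-f^2}{Q}.
\end{equation}
Now $u=\phi(w)+\cO(n^{-1})$, so $\av u=\phi(\av w)+\cO(n^{-1})=\cO(n^{-1})$ and $\av{u^2}=\cO(n^{-1})$. Hence $\av V$ and $Q-f^2=2f\av u+\av{u^2}$ are both $\cO(n^{-1})$, and the last term of~\eqref{eq:id} is $\cO(n^{-2})$. As $D-\av V=\cO(n^{-1/2})$, it follows that
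\begin{equation}\label{eq:red}
\Delta(\hat sf)=\Delta\big(f-\av V\big)+O(n^{-5/2}).
\end{equation}

\subsubsection{Putting together}
It remains to write $V$ in the form~\eqref{eq:V}. From~\eqref{eq:cubic},
\begin{align*}
u&=\phi(w)+z^THw+\tfrac12w^THw+\cO(n^{-3/2}),\\
\frac1f&=\frac1{F_*}-\frac{D}{F_*^2}+\frac{D^2}{F_*^2f}=\frac1{F_*}-\frac{\phi(z)}{F_*^2}+\cO(n^{-1}).
\end{align*}
Multiplying out,
\[
\frac{u^2}{f}=\frac{\phi(w)^2}{F_*}
+\left(\frac{2\phi(w)\,z^THw}{F_*}-\frac{\phi(z)\phi(w)^2}{F_*^2}\right)
+\frac{\phi(w)\,w^THw}{F_*}+\cO(n^{-2}).
\]
So $V$ has the form~\eqref{eq:V}: the three terms displayed are added, in this order, to the $q$, $r$ and $\kappa$ of $u$. Using
\[
\EE\phi(\xi)^2=\sigma_1,\qquad \EE\phi(\xi)^3=\sigma_3',\qquad
\EE\big[\phi(\xi)\phi(\eta)\,\xi^TH\eta\big]=(M_2g)^TH(M_2g)=\sigma_5,
\]
we find
\[
b=\frac{\sigma_2}{2}+\frac{\sigma_1}{F_*},\qquad
2\gamma=\sigma_3+\sigma_4+\frac{2\sigma_3'}{F_*}+\frac{4\sigma_5}{F_*}-\frac{2\sigma_1^2}{F_*^2}.
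\]
Then $b(\sigma_2-b)=\sigma_2^2/4-\sigma_1^2/F_*^2$, and so $b(\sigma_2-b)+2\gamma=\Gsc$. Theorem~\ref{thm:scale} now follows from~\eqref{eq:risk} and~\eqref{eq:red}. \qed

\end{document}
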